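# Generic Consistency without a Weight Matrix: Spatial Autoregression with Power-Law Errors on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the spatial autoregressive parameter $\rho\in[0,1)$ from one cross-section of responses, with no information on links, groups or locations. The unknown weight matrix is the row-normalized adjacency matrix of an undirected graph with a known degree bound and no isolated units. The errors are i.i.d. with a power tail of unknown index $a>0$, and the regression term is unspecified but has lighter tails. The estimator fits $\rho$ and the graph jointly to the largest responses under the exponential squared loss. Along every locally convergent sequence of such graphs, it is consistent for all but countably many values of $\rho$. Outside these values, its rate on square lattices, on groups, and on regular graphs of known degree is $n^{-1/a}$. For Student errors with $1\le a<2$, this rate cannot be improved even if the weight matrix is known. For Gaussian or stretched exponential errors, dependence within unknown pairs cannot even be detected consistently.

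**Keywords:** spatial autoregressive model; unknown weight matrix; exponential squared loss; heavy tails

## 1. Introduction

The spatial autoregressive (SAR) model explains each response partly by an average of neighboring responses. Its standard theory [1,2] takes the weight matrix $W$ as given. In applications $W$ is seldom known, and the data often contain outliers.

Refs. [3,4] addressed both difficulties with the exponential squared loss of [5]. Ref. [4], our starting point, studies the spatial single-index varying-coefficient model. It reports simulations in which the errors are contaminated or up to 80% of the weights are deleted. We ask what happens when the two difficulties occur together and *all* the weights are deleted.

Ref. [6] concluded that reference groups must be specified before social effects can be analyzed. Later work replaces the network by other information. Ref. [7] identifies $W$ from panel data, and Ref. [8] tests for peer effects in short panels. Ref. [9] needs no links, but uses many groups of known membership. Refs. [10,11] start from a noisy measurement of the network. We know of no consistent estimator from one cross-section without any information of this kind.

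Several ideas used below are known. One large error produces a cluster of extremes proportional to the impulse response [12]. Such errors yield the rate $n^{-1/a}$ in infinite-variance autoregressions whose time order is observed [13]. Refs. [14,15] determine when dependence can be detected in a "broken sample" of pairs with a known joint law, and our impossibility proof adapts their second-moment calculation. Ref. [16] recovers a graph from all columns of its resolvent when the damping parameter is known. In our problem the parameter is unknown, and only a vanishing fraction of the columns is visible, superposed with unknown amplitudes.

Our contributions concern row-normalized undirected graphs with a known degree bound and no isolated units.

1. For i.i.d. power-law errors and locally convergent graphs, we construct an estimator that uses only the responses and is consistent outside a countable set of values of $\rho$. For the remaining positive $\rho$, it also recovers the neighbors of most of the largest outliers. The main tool is a rigidity theorem for one column of the resolvent of a graph (Lemma A1).
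2. On square lattices, groups and regular graphs of known degree, we obtain the rate $n^{-1/a}$. In the two settings of Theorem 4, knowing $W$ cannot improve this rate.
3. We show that the result fails for Gaussian and stretched exponential errors. Thus it is the outliers that make $W$ dispensable.

Section 2 defines the estimator and Section 3 states its properties. Section 4 discusses computation, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

All graphs are simple and undirected. For a graph $H$, let $N_H(i)$ be the set of neighbors of $i$, let $d_H(i)=|N_H(i)|$, and put
$$(P_Hx)_i=\frac1{d_H(i)}\sum_{k\in N_H(i)}x_k .$$
Let $G_n$ be an unknown graph on $\{1,\dots,n\}$. We observe one vector $y$ satisfying
$$y=\rho Wy+\mu+\varepsilon,\qquad W=P_{G_n},\qquad 0\le\rho<1. \tag{1}$$
The model of [4] has $\mu_i=z_i^Tg(U_i^T\alpha)$, with covariates $z_i$ and locations $U_i$. We leave $\mu$ unspecified, so it may also contain contextual and correlated effects. Write $S=(I-\rho W)^{-1}$.

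### 2.2. The Profile of a Large Error

If $\varepsilon_o$ is very large, the responses near $o$ are almost proportional to the *profile* $\theta_v=S_{vo}/S_{oo}$. It satisfies
$$\theta_o=1,\qquad \theta_v=\rho\,(W\theta)_v\quad(v\ne o). \tag{2}$$
The largest responses therefore obey nearly exact averaging relations, and we can search for them.

A profile does not determine $\rho$. The values $(1,\frac12,\frac12,\frac12)$ arise from the center of a three-leaf star with $\rho=\frac12$, and also from the complete graph on four vertices with $\rho=\frac34$. We show that, generically, every competing explanation multiplies the degrees of the neighbors of $o$ by a common factor $\kappa$ and replaces $\rho$ by
$$r_\kappa=\frac{\kappa\rho}{1-\rho+\kappa\rho}. \tag{3}$$
We then determine $\kappa$ from the fact that the column sums of $W$ average to one.

### 2.3. The Estimator

Let $D$ be the degree bound, and choose nonrandom $\lambda=\lambda_n\to\infty$ with $\lambda\le\log n$. Put
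$$x_i=|y_i|,\qquad X=\max_ix_i=x_{\hat o},\qquad \tau=Xe^{-\sqrt{\log n}},\qquad A=\{i:x_i\ge X/\lambda^3\}.$$
Let $r$ range over $\{j/K:0<j<K\}$, where $K=\lceil e^{2\sqrt{\log n}}\rceil$. Let $H$ range over graphs on $\{1,\dots,n\}$ with degrees at most $D$. The residuals are $e_i=x_i-r(P_Hx)_i$ for $i\in A$. We call $(r,H)$ a *fit* if:

- **(F1)** Every unit of $A$ has a neighbor, and every edge meets $A$. The values of $x$ at the ends of an edge differ by a factor of at most $\lambda$.
- **(F2)** No edge joins two units of $A$ that both have $|e_i|>\tau$.

A fit is *near-optimal* if its exponential squared loss
$$\mathcal L(r,H)=\sum_{i\in A}\{1-\exp(-e_i^2/\tau^2)\} \tag{4}$$
is within $1/2$ of the minimum over all fits. The flagged outliers of a fit and their mean column sum are
$$T=\{i\in A:e_i>X/\lambda\},\qquad \beta(r,H)=\frac1{|T|}\sum_{i\in T}\sum_{k\in N_H(i)}\frac1{d_H(k)}, \tag{5}$$
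with $\beta=0$ if $T$ is empty.

Let $(\hat r,\hat H)$ minimize $|\beta-1|$ among near-optimal fits. Denote its residuals by $\hat e_i$ and its flagged set by $\hat T$. The estimator is
$$\hat\rho=\frac{(P_{\hat H}x)_{\hat o}}{(P_{\hat H}^2x)_{\hat o}}. \tag{6}$$
If no fit exists, set $\hat\rho=0$.

## 3. Theoretical Properties

We use the following conditions.

- **(C1)** $G_n$ is nonrandom, and its degrees lie in $\{1,\dots,D\}$ for a fixed known $D$.
- **(C2)** The $\varepsilon_i$ are i.i.d. with a fixed law. The density of $|\varepsilon_1|$ is asymptotic to $ac_0t^{-a-1}$ as $t\to\infty$, for unknown $a,c_0>0$.
- **(C3)** $|\mu_i|\le m_i$, where the vector $m$ is independent of $\varepsilon$ and $\sup_{n,i}Em_i^p<\infty$ for some $p>\max(a,1)$.
- **(C4)** There are integers $L_n\to\infty$ and a law $\nu$ on connected rooted graphs with the following property. The law of the radius-$L_n$ ball around a uniform vertex of $G_n$ and the law of that ball under $\nu$ differ by $o(1)$ in total variation.

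Condition (C2) covers Student errors, and normal errors contaminated by any fixed positive proportion of them. It excludes the normal mixtures simulated in [4]. In (C3), $\mu$ itself may depend on $\varepsilon$ and on the graph. Condition (C4) is local convergence [17], with $L_n$ recording its speed. By compactness, every sequence satisfying (C1) has a subsequence satisfying (C4).

**Theorem 1.** *Assume (C1)–(C4). There is a countable set $\mathcal E\subset(0,1)$, depending only on $\nu$, $a$ and $D$, such that the following hold for every $\rho\in[0,1)\setminus\mathcal E$.*

*(i) $\hat\rho\to\rho$ in probability. If $\rho=0$, then $P(\hat\rho=0)\to1$.*

*(ii) If $\rho>0$, then $|\hat T|\to\infty$, and the proportion of $o\in\hat T$ with $N_{\hat H}(o)=N_{G_n}(o)$ tends to one, both in probability.*

If $\rho$ is drawn from a continuous law, as in the simulations of [4], neither (C4) nor $\mathcal E$ is needed.

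**Corollary 1.** *Assume (C1)–(C3). If $\rho$ is drawn from a nonatomic law on $(0,1)$, independently of $(\mu,m,\varepsilon)$, then $\hat\rho-\rho\to0$ in probability.*

The next theorem gives the rate.

**Theorem 2.** *Assume (C1)–(C4) and $\rho\in(0,1)\setminus\mathcal E$.*

*(i) Suppose that $a>1$, or that the sizes of balls in $G_n$ are bounded by a fixed polynomial in the radius. Then $\hat\rho-\rho=O_P(n^{-1/a}+\rho^{L_n})$.*

*(ii) Suppose that every $G_n$ is $D$-regular. With probability tending to one, $\hat\rho$ equals the oracle estimator $(Wy)_{\hat o}/(W^2y)_{\hat o}$. Moreover, $\hat\rho-\rho=O_P(n^{-1/a})$.*

In the model of [4], regressing $y_i$ on $z_i$ gives $S_{ii}g(U_i^T\alpha)$, where the factor $S_{ii}$ depends on the unknown graph. The outliers allow us to divide this factor out.

**Theorem 3.** *Assume (C1)–(C4), $a>1$ and $\rho\in(0,1)\setminus\mathcal E$. Let $\mu_i=z_i^Tg(U_i^T\alpha)$, with $g$ bounded and $U_i$ nonrandom. Let the $z_i$ be i.i.d. with a fixed law, independent of $\varepsilon$, with mean zero, identity covariance and finite fourth moments. For nonrandom sets $B=B_n$ with $\liminf|B|/n>0$,*
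$$\frac{n^{-1}\sum_{i\in B}z_iy_i}{|\hat T|^{-1}\sum_{o\in\hat T\cap B}x_o/\hat e_o}=\frac{\sum_{i\in B}S_{ii}\,g(U_i^T\alpha)}{\sum_{i\in B}S_{ii}}+o_P(1).$$

The right side is a weighted average of the structural coefficient surface over $B$.

We now turn to lower bounds. The first cannot be evaded by discarding a countable set of parameters.

**Theorem 4.** *Assume (C1). In each of the following settings, no estimator, even one that uses $W$ and the error law, has error $o_P(n^{-1/a})$ for all $\rho$ in a set of positive Lebesgue measure.*

*(i) The error law is any fixed law satisfying (C2), and the rate is required for every $\mu$ with $|\mu_i|\le1$, possibly dependent on $\varepsilon$.*

*(ii) $\mu=0$, and the errors are Student with $a\in[1,2)$ degrees of freedom.*

**Theorem 5.** *Let $n$ be even, $G_n$ a perfect matching, $\mu=0$ and $\rho\in(0,1)$. Let the errors be i.i.d., either Gaussian or with density proportional to $\exp(-|t|^\xi)$, $0<\xi\le1$. Let $P_0$ be the law of $n$ independent copies of $y_1$, which is a model (1) with parameter zero. Then every test whose size under $P_0$ tends to zero has power tending to zero along some sequence of matchings.*

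## 4. Algorithm

**Step 1.** Compute $X$ and retain the units with $x_i\ge X/\lambda^4$. By (F1), no other unit has an edge in a fit.

**Step 2.** Enumerate the fits on the retained units, and evaluate (4) and (5).

**Step 3.** Select $(\hat r,\hat H)$ and return (6).

Under (C1)–(C3), Lemma A3 shows that at most $\lambda^C$ units are retained with probability tending to one, for a constant $C$. If $\lambda=\log\log n$, Step 2 then examines at most $K2^{\lambda^{2C}}=n^{o(1)}$ candidates. The total cost is $O(n)$ operations.

## 5. Examples

**Lattices.** The square lattice with rook or queen contiguity satisfies (C4) with $L_n=\lfloor n^{1/4}\rfloor$. Theorem 2(i) gives the rate $n^{-1/a}$ for $\rho\notin\mathcal E$. For Cauchy errors this is $1/n$, although the estimator does not know that the graph is a lattice.

**Groups.** Let $G_n$ be a disjoint union of cliques satisfying (C1), with a convergent size distribution. This includes the weight matrix simulated in [4]. Any $L_n$ is allowed, so the rate is again $n^{-1/a}$.

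Here $\mathcal E$ can be taken empty. The proofs use only the conclusion of Lemma A1 and the inequality $\beta_\kappa\ne1$ for $\kappa\ne1$, with $\beta_\kappa$ as in (A9). On a clique, $\theta$ is a constant $\theta_*<1$ off the root. In an exact fit, the equation at a neighbor $v$ of the root reads
$$1/r-1=(1/\theta_*-1)/d_H(v)>0,$$
whereas a non-neighbor would force $r=1$. This gives the conclusion of Lemma A1 for every $\rho$. All column sums equal one, so $\beta_\kappa=1/\kappa$.

## 6. Summary

With power-law errors and an undirected, unweighted graph of bounded degree, one cross-section of responses determines a generic spatial parameter. In the examples above with Student errors and $1\le a<2$, observing the graph would not improve the rate.

The results are asymptotic. We report no simulations, and the sample sizes required may be very large. We do not know whether $\mathcal E$ can always be taken empty, or whether the term $\rho^{L_n}$ is necessary. Optimality for $a\ge2$ or $a<1$ is proved only in setting (i) of Theorem 4. Directed graphs, general weights and negative $\rho$ are not covered.

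## Appendix A. Proofs

Constants $c,C>0$ may change from line to line but do not depend on $n$. We write "whp" for "with probability tending to one", and put
$$b=n^{1/a},\qquad M=\max_i|\varepsilon_i|,\qquad \eta=e^{-\sqrt{\log n}/2}.$$
For all fixed $c,C$, we have $\lambda^C\eta\to0$ and $\lambda^Cn^{-c}=o(\eta)$.

### Appendix A.1. The Related Lemmas

Let $(G,o)$ be a connected rooted graph, possibly infinite, with degrees in $\{1,\dots,D\}$. Let $|v|$ be the distance from $v$ to $o$. For $0<\rho<1$, the profile (2) is $\theta_v=E_v\rho^{\sigma}$, where $\sigma$ is the time at which simple random walk first hits $o$. Hence
$$(\rho/D)^{|v|}\le\theta_v\le\rho^{|v|},\qquad \theta_k\ge\frac\rho D\theta_v\ \ (k\in N_G(v)),\qquad S_{oo}=\frac1{1-\rho(P_G\theta)_o}. \tag{A1}$$
Reversibility gives $d_G(v)S_{vo}=d_G(o)S_{ov}$, so $\sum_v\theta_v\le D/(1-\rho)$.

The $L$-ball around $o$ determines the probabilities of hitting $o$ in fewer than $L$ steps. Hence two rooted graphs with the same $L$-ball have profiles that differ by at most $\rho^L$ on that ball.

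An *exact fit* of $(G,o)$ consists of $r\in[0,1]$ and a graph $H$ on the same vertices, with degrees in $\{1,\dots,D\}$, such that $\theta_v=r(P_H\theta)_v$ for all $v\ne o$. Let $\mathcal K=\{j/k:1\le j,k\le D\}$.

**Lemma A1** (Rigidity). *There is a countable set $E(G,o)$ with the following property. If $\rho\in(0,1)\setminus E(G,o)$, then every exact fit satisfies, for some $\kappa\in\mathcal K$,*
$$N_H(o)=N_G(o),\qquad d_H(v)=\kappa d_G(v)\ \ (v\in N_G(o)),\qquad r=r_\kappa .$$
*If also $G$ is $D$-regular and $\kappa=1$, then $P_H^2(o,\cdot)=P_G^2(o,\cdot)$. For any law $\nu$ on such rooted graphs, the set $\mathcal E_1=\{\rho:\nu(\rho\in E(G,o))>0\}$ is countable.*

**Proof of Lemma A1.** *Step 1: analytic continuation.* Let $Q$ be the restriction of $P_G$ to the vertices other than $o$. It is a self-adjoint contraction on $\ell^2(d_G)$. Put $q=P_G(\cdot,o)$. On $\Omega=\mathbb C\setminus[-1,1]$ define $u(s)=(s-Q)^{-1}q$ off the root, and $u_o=1$. Then $u(1/\rho)=\theta$, and $su_v=(P_Gu)_v$ for $v\neq o$.

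Consider the countably many holomorphic functions
$$u_v\frac1{|N'|}\sum_{k\in N'}u_k-u_{v'}\frac1{|N|}\sum_{k\in N}u_k, \tag{A2}$$
where $v,v'$ are vertices and $N,N'$ are nonempty sets of at most $D$ vertices. Let $E(G,o)$ consist of those $\rho\in(0,1)$ for which $1/\rho$ is a zero of a function (A2) that is not identically zero. This set is countable.

Take $\rho\notin E(G,o)$ and an exact fit. Then $r>0$, and the ratios $(P_Hu)_v/u_v$, $v\ne o$, all equal $1/r$ at $s=1/\rho$. By the choice of $\rho$, they are one meromorphic function $\psi$ on $\Omega$. It has no poles, because $(s-Q)^{-1}q$ is never the zero vector. Thus
$$\psi(s)\,d_H(v)u_v(s)=\sum_{k\in N_H(v)}u_k(s)\qquad(v\ne o,\ s\in\Omega). \tag{A3}$$
The same equations hold with $(\psi(s),H)$ replaced by $(s,G)$.

*Step 2: behavior at infinity.* As $s\to+\infty$, we have $u_v(s)\sim p_vs^{-|v|}$ with $p_v>0$. So $\psi(s)$ has order $s^j$, where
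$$j=|v|-\min_{k\in N_H(v)}|k|\qquad\text{for every }v\ne o.$$
Taking $v\in N_H(o)$ gives $j=|v|\ge1$. Taking $|v|=1$ gives $j\le1$. Hence $j=1$ and $N_H(o)=N_G(o)$. For $v$ in this set, $p_v=1/d_G(v)$, so $\psi(s)/s\to d_G(v)/d_H(v)$. This ratio is therefore independent of $v$. Call it $1/\kappa$.

*Step 3: $\psi$ is affine.* Multiply (A3) by $\overline{u_v}$ and sum over $v\ne o$. The sums converge absolutely because $u\in\ell^2$. Edges that avoid $o$ contribute a real number. Edges at $o$ contribute $\sum_{v\in N_G(o)}\overline{u_v}$, for $H$ and $G$ alike. Therefore
$$\operatorname{Im}\psi(s)\sum_{v\ne o}d_H(v)|u_v|^2=\operatorname{Im}s\sum_{v\ne o}d_G(v)|u_v|^2 .$$
It follows that $0<\operatorname{Im}\psi(s)\le D\operatorname{Im}s$ in the upper half-plane. By Schwarz reflection, $\operatorname{Im}\psi$ extends to a harmonic function on $\mathbb C$ of absolute value at most $D|\operatorname{Im}s|$. By Liouville's theorem it is a multiple of $\operatorname{Im}s$. So $\psi$ is affine, and its slope is $1/\kappa$.

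*Step 4: the intercept.* For real $s>1$, the vector $u(s)$ is positive and summable. Summing (A3), and its analogue for $G$, gives
$$(\psi(s)-1)\sum_{v\ne o}d_H(v)u_v=\sum_{v\in N_G(o)}(1-u_v)=(s-1)\sum_{v\ne o}d_G(v)u_v. \tag{A4}$$
Thus $0<\psi(s)-1\le D(s-1)$. Letting $s\downarrow1$ gives $\psi(s)=1+(s-1)/\kappa$. At $s=1/\rho$ this says that $r=r_\kappa$.

If $G$ is $D$-regular and $\kappa=1$, then (A4) and $d_H\le D$ force $d_H\equiv D$. Comparing coefficients of $s^{-1}$ in $P_Hu=P_Gu$ gives $P_Hq=P_Gq$, that is, $P_H^2(\cdot,o)=P_G^2(\cdot,o)$. Both matrices are symmetric, so their rows at $o$ agree too.

*Step 5: the set $\mathcal E_1$.* Let $E_l(G,o)$ be the part of $E(G,o)\cap[1/l,1-1/l]$ produced by functions (A2) whose vertices lie in the $l$-ball. It is finite. If $\mathcal E_1$ were uncountable, there would be $l$, $c>0$ and distinct $\rho_1,\rho_2,\dots$ with $\nu(\rho_j\in E_l)\ge c$ for all $j$. With probability at least $c$, infinitely many $\rho_j$ would then lie in $E_l$, which is impossible. $\square$

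Put $c_*=\rho/(4D^2)$. A *$\delta$-fit* of $(G,o)$ consists of $r\in[0,1]$ and a graph $H$ on the same vertices, with degrees at most $D$, such that every $v$ with $\theta_v\ge\delta$ satisfies:

- $N_H(v)$ is nonempty, and $\theta_k\ge c_*\theta_v$ for all $k\in N_H(v)$;
- $|\theta_v-r(P_H\theta)_v|\le\delta$ if $v\ne o$.

Call $(G,o)$ *$\delta$-stable* if every $\delta$-fit has the same edges as some exact fit at $o$ and at all vertices of $N_H(o)$.

**Lemma A2.** *For fixed $\rho\in(0,1)$, each $(G,o)$ is $\delta$-stable for all sufficiently small $\delta$.*

**Proof of Lemma A2.** Otherwise there are violating $\delta_j$-fits $(r_j,H_j)$ with $\delta_j\to0$. For each $v$, the set $N_{H_j}(v)$ is eventually a nonempty subset of the finite set $\{k:\theta_k\ge c_*\theta_v\}$. Along a diagonal subsequence, $r_j$ converges and each neighborhood is eventually constant. The limit is an exact fit. For large $j$ it agrees with $H_j$ at $o$ and at the neighbors of $o$, a contradiction. $\square$

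The next three lemmas assume (C1)–(C3). Let
$$O=\{o:|\varepsilon_o|>b\lambda^{-6}\},\qquad R=\lceil7\log\lambda/\log(1/\rho)\rceil,$$
with $R=0$ if $\rho=0$. The *cluster* $\mathcal C_o$ of $o\in O$ is its $R$-ball in $G_n$. It has at most $\lambda^C$ units, and $S_{io}\ge\lambda^{-C}$ on it.

**Lemma A3.** *Both $X/b$ and $b/X$ are $O_P(1)$. Moreover, the following hold whp.*

*(a) $|O|\le\lambda^{7a}$, $\ b\lambda^{-1/2}\le M\le b\lambda^{1/2}$, and $M/3\le X\le2M/(1-\rho)$. More than $D+1$ units have $|\varepsilon_o|>b/\lambda$.*

*(b) The clusters are disjoint, and $|y_i-S_{io}\varepsilon_o|\le bn^{-c}$ for $i\in\mathcal C_o$. Hence $y_i=S_{io}\varepsilon_o(1+o(\eta))$ uniformly.*

*(c) Every unit with $x_i\ge X/\lambda^4$ lies in a cluster.*

**Proof of Lemma A3.** By (C2), $M/b$ has a Fréchet limit. By (C3), $\max m_i=O_P(n^{1/p})$. Model (1) gives $M\le2X+\max m_i$ and $(1-\rho)X\le M+\max m_i$. The two counts in (a) are binomial, with means asymptotic to $c_0\lambda^{6a}$ and $c_0\lambda^a$. This proves the first assertion and (a).

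Let $R'=\lfloor\log n/(8\log(D+1))\rfloor$, which exceeds $R$ for large $n$. A ball of radius $2R'$ has at most $n^{1/4}$ units. So the expected number of pairs $o\ne k$ within distance $2R'$, with $o\in O$ and $|\varepsilon_k|>b^{1/2}$, is $O(\lambda^{6a}n^{-1/4})$. Whp there is no such pair, and then the clusters are disjoint.

The entries $S_{ik}$ with $k$ farther than $l$ from $i$ sum to at most $\rho^{l+1}/(1-\rho)$. For $i\in\mathcal C_o$ this gives
$$(1-\rho)|y_i-S_{io}\varepsilon_o|\le b^{1/2}+\rho^{R'}M+\max m_j,$$
which proves (b). For $i$ outside all clusters it gives $(1-\rho)x_i\le b\lambda^{-6}+\lambda^{-7}M+\max m_j$, which proves (c). $\square$

A *pattern* is a pair $\Pi=(i,N)$ with $1\le|N|\le D$ and $i\notin N$, all of whose units lie in clusters. It is *pure* if it meets only one cluster, and *mixed* otherwise. Put $\tilde x_k=S_{ko}|\varepsilon_o|$ for $k\in\mathcal C_o$, and
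$$\ell(\Pi)=\log\tilde x_i-\log\Big(\frac1{|N|}\sum_{k\in N}\tilde x_k\Big).$$

**Lemma A4.** *Whp, $|\ell(\Pi)-\ell(\Pi')|>\eta$ whenever $\Pi$ is mixed and $\Pi'$ meets a cluster that $\Pi$ does not meet.*

**Proof of Lemma A4.** Condition on a value of $O$ with $|O|\le\lambda^{7a}$ and disjoint clusters. There are at most $\lambda^C$ pairs of patterns. The variables $t_o=\log|\varepsilon_o|$, $o\in O$, are independent, and by (C2) their densities are uniformly bounded. By Lemma A3, it suffices to consider the box on which all $|\varepsilon_o|\le b\lambda$. On this box all the $\tilde x_k$ are within a factor $\lambda^C$ of one another.

For a pure pattern, $\ell$ is constant. Suppose that $(i,N)$ is mixed and meets $\mathcal C_o$. If $i\in\mathcal C_o$, then $\partial\ell/\partial t_o$ is the share of $\sum_{k\in N}\tilde x_k$ that comes from outside $\mathcal C_o$. Otherwise it is minus the share that comes from $\mathcal C_o$. In both cases it has constant sign and absolute value at least $\lambda^{-C}$.

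If $\Pi'$ is pure, choose a cluster $\mathcal C_o$ met by $\Pi$. If $\Pi'$ is mixed, choose one met by $\Pi'$ and not by $\Pi$. Then $\ell(\Pi)-\ell(\Pi')$ is monotone in $t_o$, with slope at least $\lambda^{-C}$ in absolute value. Integrating over $t_o$ first, the probability of failure within the box is at most $\lambda^C\eta$. A union bound completes the proof. $\square$

The *true fit* consists of the grid point nearest to $\rho$ and the edges of $G_n$ that meet $A$.

**Lemma A5.** *If $\rho=0$, then whp no fit exists. If $\rho>0$, then whp the true fit is a near-optimal fit, and every near-optimal fit satisfies:*

*(a) $\{i\in A:|e_i|>\tau\}=A\cap O$;*

*(b) if $x_i\ge X/\lambda^2$, then $N_H(i)$ lies in the cluster of $i$.*

**Proof of Lemma A5.** Work on the events of Lemmas A3 and A4, and take any fit. Call $i\in A$ *explained* if $|e_i|\le\lambda\tau$. For such $i$, the pair $(i,N_H(i))$ is a pattern, by (F1) and Lemma A3(c). Since $\lambda\tau/x_i=o(\eta)$, it satisfies $|\ell-\log r|\le\eta/2$.

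If $|\varepsilon_o|>b/\lambda$, then $x_o\ge X/\lambda^2$, so $o$ has an $H$-neighbor in $A$. By (F2), one of these two units is explained. The patterns of explained units therefore meet more than $D+1$ clusters in total. A single pattern meets at most $D+1$ clusters, so Lemma A4 shows that all these patterns are pure. If $\rho=0$, the clusters are singletons and no pattern is pure. Hence no fit exists in that case.

Let $\rho>0$. A pure pattern $(o,N)$ with $o\in O$ has $\ell\ge\log(1/\rho)$ by (A1), whereas $\log r<0$. So no unit of $O$ is explained. Since $|O|e^{-\lambda^2}\to0$, every fit has
$$\mathcal L\ge|A\cap O|-o(1)+\sum_{i\in A\setminus O}\{1-\exp(-e_i^2/\tau^2)\}.$$

A unit at distance exactly $R$ from its cluster center has $x_i\le C\lambda^{-7}X$. So all $G_n$-neighbors of a unit of $A$ lie in its cluster. By (2), (A1) and Lemma A3(b), the true fit satisfies (F1), and on $A\setminus O$ it has
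$$|e_i|\le2bn^{-c}+X/K\le2\tau\eta^2 .$$
It also satisfies (F2), because no two units of $O$ are adjacent. Its loss is at most $|A\cap O|+o(1)$, so it is near-optimal.

In any near-optimal fit, each term indexed by $A\setminus O$ is therefore at most $\frac12+o(1)<1-e^{-1}$. This proves (a). For (b), each edge at $i$ has both ends in $A$. One end is explained, by (F2), and its pattern is pure. $\square$

### Appendix A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** Lemma A5 settles the case $\rho=0$. Fix $\rho\in(0,1)\setminus\mathcal E_1$, and work on the events of Lemmas A3–A5.

*Step 1: good units.* Let $\mathcal G$ be a set of rooted graphs of full $\nu$-measure on which $\rho\notin E(G,o)$. If all $G_n$ are $D$-regular, take its members to be $D$-regular. Put $\delta_n=\lambda^{-1/2}+\rho^{L_n/2}$. Call a unit of $G_n$ *good* if its $L_n$-ball is that of a $\delta_n$-stable member of $\mathcal G$. This property is nonrandom.

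By Lemma A2, each member of $\mathcal G$ has such a ball for all large $n$. Fatou's lemma and (C4) then show that only $o(n)$ units are not good.

By Lemma A3 and (A1), $\hat o\in O$ and $|\varepsilon_{\hat o}|\ge(1-\rho)X/2$. Hence $b/|\varepsilon_{\hat o}|=O_P(1)$. For every $t>0$,
$$P(\hat o\text{ is not good})\le P(|\varepsilon_{\hat o}|\le tb)+o(n)\,P(|\varepsilon_1|>tb).$$
Letting $n\to\infty$ and then $t\downarrow0$ shows that $\hat o$ is good whp.

*Step 2: the fit near a good outlier.* Let $(r,H)$ be near-optimal, and let $o\in O$ be good with $x_o\ge X/\lambda$. All estimates in this step are uniform over these choices. Write $\theta^n$ for the profile of $(G_n,o)$. On $\mathcal C_o$ we have $x_k/x_o=\theta^n_k(1+o(\eta))$, and $x_o$ is the largest value.

Lemma A5, applied to a $G_n$-neighbor $v$ of $o$, gives $rx_o\ge x_v-\tau$. So $r\ge\rho/(2D)$. Now let $v\in\mathcal C_o$ have $x_v\ge X/\lambda^2$, and let $k\in N_H(v)$. Then $k\in\mathcal C_o\cap A$, and either $k=o$ or $x_k\ge rx_v/D-\tau$. In both cases
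$$x_k\ge\rho x_v/(3D^2). \tag{A5}$$

Identify the $L_n$-ball of $o$ with that of a $\delta_n$-stable $(G,o)\in\mathcal G$, whose profile we denote by $\theta$. On the ball, $|\theta-\theta^n|\le\rho^{L_n}\le\delta_n^2$. Suppose that $\theta_v\ge\delta_n$. By (A1), $v$ lies in the ball and in $\mathcal C_o$, and $x_v\ge X/\lambda^2$. By (A5), each $k\in N_H(v)$ has $\theta^n_k\ge c\delta_n>\rho^{L_n}$. So $k$ lies in the ball, and (A5) gives $\theta_k\ge c_*\theta_v$. If $v\ne o$, we also have
$$|\theta_v-r(P_H\theta)_v|\le\tau/x_o+O(\eta+\delta_n^2)\le\delta_n .$$

The restriction of $H$ to the ball is thus a $\delta_n$-fit of $(G,o)$. Stability and Lemma A1 give $\kappa\in\mathcal K$ such that
$$N_H(o)=N_{G_n}(o),\qquad d_H(v)=\kappa d_{G_n}(v)\ \text{ and }\ \theta_v=r_\kappa(P_H\theta)_v\quad(v\in N_H(o)). \tag{A6}$$
Since $(P_H\theta)_v\ge1/D$ for these $v$, we have $|r-r_\kappa|\le D\delta_n$. The finitely many numbers $r_\kappa$ are distinct, so for large $n$ the value of $\kappa$ does not depend on $o$. We call it the *label* of the fit. Because $\hat o$ is good whp, every near-optimal fit has a label. The true fit has label 1.

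*Step 3: the flagged outliers.* For any unit $o$ of $G_n$, put $\bar\theta(o)=(W\theta^n)_o\le\rho$ and
$$w_\kappa(o)=\frac{1-r_\kappa\bar\theta(o)}{1-\rho\bar\theta(o)}\in[1-\rho,\,S_{oo}],\qquad \chi(o)=\sum_kW_{ko}.$$
Both are bounded functions of the rooted graph and are continuous under local convergence.

Let $\varphi_o$ and $w_o$ be nonrandom, with $0\le\varphi_o\le C$ and $1/C\le w_o\le C$. By (C2) and Chebyshev's inequality,
$$\lambda^{-a}\sum_o\varphi_o\mathbf 1\{w_o|\varepsilon_o|>tb/\lambda\}=\frac{c_0t^{-a}}n\sum_o\varphi_ow_o^a+o_P(1). \tag{A7}$$
By monotonicity this holds uniformly for $t$ in compact subsets of $(0,\infty)$. We may therefore take $t$ to be a fixed multiple of $X/b$.

In a fit with label $\kappa$, the units of Step 2 have $e_o=w_\kappa(o)|\varepsilon_o|(1+o(1))$. Every unit of $T$ lies in $O$ and has $x_o\ge X/\lambda$. Fix $\zeta\in(0,1)$ and let $n$ be large.

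- A good unit in $T$ has $w_\kappa(o)|\varepsilon_o|>(1-\zeta)X/\lambda$.
- A good unit with $w_\kappa(o)|\varepsilon_o|>(1+\zeta)X/\lambda$ lies in $O$. It has $x_o\ge X/\lambda$ because $w_\kappa(o)\le S_{oo}$. It therefore lies in $T$.
- Every unit of $T$ has $|\varepsilon_o|\ge(1-\rho)X/(2\lambda)$. By (A7), only $o_P(\lambda^a)$ of them are not good.

Apply (A7) and let $\zeta\downarrow0$. Uniformly over near-optimal fits with label $\kappa$, we obtain $\lambda^a/|T|=O_P(1)$ and
$$\frac1{|T|}\sum_{o\in T}\varphi_o=\frac{\sum_o\varphi_ow_\kappa(o)^a}{\sum_ow_\kappa(o)^a}+o_P(1). \tag{A8}$$
By (A6), the column sum of $P_H$ at a good $o\in T$ is $\chi(o)/\kappa$. All column sums are at most $D$. Thus
$$\beta(r,H)=\beta_\kappa(\rho)+o_P(1),\qquad \beta_\kappa(\rho)=\frac{E_\nu[\chi w_\kappa^a]}{\kappa E_\nu[w_\kappa^a]}. \tag{A9}$$

*Step 4: the selected label is 1.* We have $w_1=1$. Also $E_\nu\chi=1$, because the column sums of $W$ add up to $n$. Hence $\beta_1=1$.

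As a function of $\rho$, each $\bar\theta$ extends holomorphically to the unit disc, where it is bounded by one. These extensions are locally equicontinuous. So every point of $(0,1)$ has a complex neighborhood, independent of the graph, on which $w_\kappa$ is holomorphic and bounded, with real part bounded away from zero. It follows that $\beta_\kappa$ is real-analytic on $(0,1)$.

As $\rho\downarrow0$, we have $w_\kappa\to1$ uniformly, so $\beta_\kappa\to1/\kappa$. Therefore
$$\mathcal E_2=\{\rho\in(0,1):\beta_\kappa(\rho)=1\text{ for some }\kappa\in\mathcal K\setminus\{1\}\}$$
is countable. Put $\mathcal E=\mathcal E_1\cup\mathcal E_2$. For $\rho\notin\mathcal E$, the true fit has $\beta\to1$, while fits with other labels have $\beta$ bounded away from 1. So the selected fit has label 1 whp. Part (ii) follows from (A6) and Step 3.

*Step 5: the estimator.* Averaging (A6) with $\kappa=1$ gives $(P_{\hat H}\theta)_{\hat o}=\rho(P_{\hat H}^2\theta)_{\hat o}$. By (A5) and (A1), the units involved lie within a fixed distance $R_0$ of $\hat o$. Let $\Delta$ be the maximum of $|y_k-S_{k\hat o}\varepsilon_{\hat o}|$ over the $R_0$-ball of $\hat o$. The denominator of (6) is at least $X/D$, so
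$$|\hat\rho-\rho|\le C(\Delta/X+\rho^{L_n})\quad\text{whp}. \tag{A10}$$
Lemma A3(b) gives $\Delta\le bn^{-c}$, which proves (i). $\square$

**Proof of Corollary 1.** Every subsequence has a further subsequence satisfying (C4). The proof of Theorem 1 applies along it, and its exceptional set has probability zero. Dominated convergence gives the claim. $\square$

**Proof of Theorem 2.** Suppose that nonnegative variables $Z_o$ are tight uniformly in $n$ and $o$, and that $Z_o$ is independent of $\varepsilon_o$. Then $Z_{\hat o}=O_P(1)$, because
$$P(Z_{\hat o}>z)\le P(|\varepsilon_{\hat o}|\le tb)+nP(|\varepsilon_1|>tb)\max_oP(Z_o>z).$$

(i) Let $Z_o$ be the sum, over $k$ within distance $R_0$ of $o$, of $\sum_{j\ne o}S_{kj}|\varepsilon_j|+(Sm)_k$. The terms $(Sm)_k$ have bounded means. If $a>1$, so do the other terms. If $a\le1$ and balls grow polynomially, then
$$E\Big(\sum_jS_{kj}|\varepsilon_j|\Big)^{a/2}\le E|\varepsilon_1|^{a/2}\sum_jS_{kj}^{a/2}\le C,$$
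since $S_{kj}$ decays geometrically with distance. In both cases $\Delta\le Z_{\hat o}=O_P(1)$, and (A10) gives the rate.

(ii) Step 2 above and the regular case of Lemma A1 show that, whp, the rows of $P_{\hat H}$ and $P_{\hat H}^2$ at $\hat o$ are those of $W$ and $W^2$. The sign of $y$ is constant on $\mathcal C_{\hat o}$. Hence
$$\hat\rho=\frac{(Wy)_{\hat o}}{(W^2y)_{\hat o}}=\rho+\frac{(W(\mu+\varepsilon))_{\hat o}}{(W^2y)_{\hat o}}.$$
The denominator is at least $X/D$ in absolute value. The numerator is $O_P(1)$, as we see by taking $Z_o=\sum_kW_{ok}(m_k+|\varepsilon_k|)$. $\square$

**Proof of Theorem 3.** For good $o\in\hat T$, we have $x_o/\hat e_o=S_{oo}(1+o(1))$. For the other $o\in\hat T$, this ratio is bounded, by Lemma A5(b) and (A1). Apply (A8) with $\kappa=1$ and $\varphi_o=S_{oo}\mathbf 1\{o\in B\}$. The denominator of the estimator is then $n^{-1}\sum_{i\in B}S_{ii}+o_P(1)$, and the leading term is bounded away from zero.

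The sum $\sum_{i\in B}z_i(S\mu)_i$ has mean $\sum_{i\in B}S_{ii}g(U_i^T\alpha)$. Its coordinates have variance $O(\sum_{i,k}S_{ik}^2)=O(n)$. Given $\varepsilon$, the sum $\sum_{i\in B}z_i(S\varepsilon)_i$ is centered. Since $\|S\|_2\le\sqrt D/(1-\rho)$, its conditional second moment is at most
$$C\|\varepsilon\|_2^2\le CM\sum_i|\varepsilon_i|=O_P(bn)=o_P(n^2).$$
Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 4.** Suppose that such an estimator exists. Choose a compact set $J\subset(0,1)$ of positive measure on which it has the stated rate, and put $h=3t/b$. For small $t$ and large $n$, we construct laws at $\rho$ and $\rho+h$ within total variation distance $1/2$, uniformly in $\rho\in J$. The two probabilities of an error exceeding $t/b$ then sum to at least $1/2$. Integrate this inequality over $J\cap(J-h)$, whose measure tends to that of $J$. Both integrals tend to zero by dominated convergence, a contradiction.

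(i) At $\rho$ take $\mu=0$, so that $y=S\varepsilon$. At $\rho+h$ take $\mu=-hWS\varepsilon$, truncated coordinatewise to $[-1,1]$. The two response vectors coincide when $M\le(1-\rho)b/(3t)$. For small $t$ this event has probability at least $1/2$.

(ii) Let $f$ be the Student density and define
$$F(s,v)=E\log\frac{f(\varepsilon_1)}{(1+s)f((1+s)\varepsilon_1+v)} .$$
This is a Kullback–Leibler divergence, so it is nonnegative, and it vanishes at the origin. Its second derivatives are bounded for $|s|\le\frac12$ and $|v|\le1$, because $|(\log f)''(x)|\le C/(1+x^2)$. For $|v|>1$, the form of $f$ gives $F\le C\log(1+v^2)$. Thus
$$F(s,v)\le C\{s^2+\log(1+v^2)\}\qquad(|s|\le\tfrac12).$$

Put $\Gamma=WS$ and $V_i=-h\sum_{j\ne i}\Gamma_{ij}\varepsilon_j$. Since $(I-(\rho+h)W)S=I-h\Gamma$, the divergence between the two laws equals
$$\sum_iEF(-h\Gamma_{ii},V_i)+\sum_i\log(1-h\Gamma_{ii})-\log\det(I-h\Gamma).$$
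The eigenvalues of $\Gamma$ are real and bounded, so the last two terms total $O(nh^2)$.

For $a<2$, we have $1-E\cos(s\varepsilon_1)\le C|s|^a$. Independence and symmetry then give
$$E\log(1+V_i^2)=2\int_0^\infty\{1-E\cos(sV_i)\}\frac{e^{-s}}s\,ds\le C\sum_j(h\Gamma_{ij})^a\le Ch^a,$$
where the last step uses $a\ge1$. The divergence is at most $Cnh^a=C(3t)^a$. Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 5.** Up to scale, a matched pair of responses is $(\varepsilon_1+\rho\varepsilon_2,\ \varepsilon_2+\rho\varepsilon_1)$. Let $f_1$ be the marginal density of this pair. Let $\Phi$ be its joint density divided by the product of the marginals.

We first check that $\Phi\in L^2(f_1\otimes f_1)$. In the Gaussian case this follows from Mehler's formula. In the other case, subadditivity of $|t|^\xi$ gives $f_1(t)\ge ce^{-|t|^\xi}$, and then
$$\|\Phi\|_2^2\le C\iint\exp\{-(1-\rho^\xi)(|s|^\xi+|t|^\xi)\}\,ds\,dt<\infty .$$
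So $\Phi$ is a symmetric Hilbert–Schmidt Markov kernel, with eigenvalues $1,\sigma_1,\sigma_2,\dots$ and $\sum_j\sigma_j^2<\infty$. Since $\Phi>0$, we have $\sup_j|\sigma_j|<1$.

Let $n=2k$, and let $\Lambda_k$ be the likelihood ratio against $P_0$, averaged over a uniform matching. We compute $E_0\Lambda_k^2$ by the cycle method of [14,15]. The union of two matchings consists of alternating cycles, where a shared edge counts as a cycle of length two. A cycle of length $2l$ contributes the factor $\operatorname{tr}\Phi^{2l}=1+\sum_j\sigma_j^{2l}$. There are $2^{l-1}(l-1)!$ ways to join $l$ given pairs into one cycle. With $\omega_k=4^{-k}\binom{2k}k$, the exponential formula gives
$$\sum_{k\ge0}\omega_kE_0[\Lambda_k^2]\,t^k=\exp\Big(\sum_{l\ge1}\frac{\operatorname{tr}\Phi^{2l}}{2l}t^l\Big)=(1-t)^{-1/2}\prod_j(1-\sigma_j^2t)^{-1/2}.$$

The product is analytic in a disc of radius greater than one, so its coefficients $\gamma_l\ge0$ decay geometrically. Since $\omega_k$ has order $(k+1)^{-1/2}$,
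$$E_0\Lambda_k^2=\sum_{l\le k}\gamma_l\frac{\omega_{k-l}}{\omega_k}\le C\sum_l\gamma_l\sqrt{l+1}\le C .$$
By the Cauchy–Schwarz inequality, the power of a test, averaged over matchings, is at most a constant times the square root of its size. $\square$
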